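# HOW MANY EVALUATIONS DOES MACHINE ALLOCATION REQUIRE?

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how often the convex cost and work-in-process functions of $J\ge 1/\varepsilon$ workstations must be evaluated to find a machine allocation with performance ratio $1+\varepsilon$. The answer is $J/\varepsilon$ for deterministic algorithms and $J+\sqrt J/\varepsilon$ for randomized ones. Lower bounds of order $J/\sqrt\varepsilon$ and $J+J^{3/4}/\sqrt\varepsilon$ hold even when the workstations are known $M/M/m$ queues and only the costs must be evaluated. For exact optimization we construct systems that require order $2^J$ evaluations, and the base 2 is best possible. None of the bounds uses a complexity assumption.

---

The designer of a manufacturing system must decide how many machines to install at each workstation. Extra machines reduce the work-in-process (WIP), and the aim is to reach a WIP target at the least cost. Learning the cost and WIP of a single configuration of a workstation may require a separate calculation or simulation. This paper asks how many such evaluations are needed.

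Boxma, Rinnooy Kan and Van Vliet (1990) treated the allocation problem by marginal analysis. Frenk, Labbé, Van Vliet and Zhang (1994) obtained the ratios 2 and 3/2, using only convexity and monotonicity. They also announced an approximation scheme, and took it as a sign that the problem is comparatively easy. Hochbaum (1995) gave a scheme with running time $\tilde O(\varepsilon^{-2}(J+\varepsilon^{-2}))$ for the corresponding maximization problem, and Halman et al. (2014) gave a general framework for such schemes.

A natural benchmark is the 0–1 knapsack problem. For $J$ items it has deterministic schemes with running time $\tilde O(J+\mathrm{poly}(1/\varepsilon))$ (Ibarra and Kim 1975, Lawler 1979; for recent exponents see Mao 2024 and Chen et al. 2026). We show that machine allocation has no deterministic scheme of this kind, although it has a randomized one.

The precise answer depends on the *spread*, the logarithmic range of the marginal ratios used by the greedy algorithm. Table I gives the two extreme cases. Our theorems also cover the cases between them.

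**Table I.** Evaluations necessary and sufficient for ratio $1+\varepsilon$ when $J\ge1/\varepsilon$, up to logarithmic factors

| Spread | Deterministic | Randomized |
|---|---|---|
| Unrestricted | $J/\varepsilon$ | $J+\sqrt J/\varepsilon$ |
| At most a constant $\Lambda\ge3$ | $J/\sqrt\varepsilon$ | $J+J^{3/4}/\sqrt\varepsilon$ (sufficient if $J\ge\varepsilon^{-4/3}$) |

The deterministic upper bound $\tilde O(J/\varepsilon)$ follows from standard techniques. To our knowledge the other bounds are new, apart from the trivial lower bound $\Omega(J)$.

The closest earlier lower bounds are of two kinds. For allocating a fixed number of identical units, the complexity is $J$ times a logarithm (Frederickson and Johnson 1982). For general convex integer programs in $J$ variables, order $2^J$ oracle calls are necessary (Basu 2023, Basu et al. 2023), but the examples are not separable. We obtain order $2^J$ with a separable objective, one known linear constraint, and a single unknown function of one variable.

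Section 1 describes the model. Section 2 constructs the worst-case systems, and Section 3 gives the matching algorithms. Section 4 lists the remaining questions.

## 1. SYSTEM ANALYSIS

With $m_j$ machines, workstation $j$ has investment cost $F_j(m_j)$ and WIP $v_jL_j(m_j)$, where $L_j$ is the mean number of products present. The total WIP may not exceed $W_T$.

Let $x_j$ be the number of machines added to the minimal configuration. Write $f_j(x_j)$ for the added cost and $g_j(x_j)$ for the reduction in WIP. Both functions are nondecreasing and vanish at 0; $f_j$ is convex and $g_j$ is concave. Let $D$ be the required reduction.

### Problem SA

Minimize $\sum_{j=1}^J f_j(x_j)$

subject to $\sum_{j=1}^J g_j(x_j)\ge D$, $\quad 0\le x_j\le u_j$, $\quad x_j$ integer.

We assume feasibility and denote the optimal value by OPT. Performance ratios refer to the added cost, as in Frenk et al.

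An algorithm is given $J$, $D$ and the $u_j$. An *evaluation* at $(j,x)$ returns $f_j(x)$ and $g_j(x)$. A deterministic algorithm must return a feasible allocation of cost at most $(1+\varepsilon)\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$. We count evaluations in the worst case. Throughout, $0<\varepsilon\le1/4$, $U=\max_j u_j$, and $\tilde O$ hides powers of $\log(JU/\varepsilon)$.

The $i$th added machine $p=(j,i)$ at workstation $j$ has *price*, *gain* and *efficiency*
$$c_p=f_j(i)-f_j(i-1),\qquad w_p=g_j(i)-g_j(i-1),\qquad e_p=w_p/c_p .$$
Along a workstation, prices are nondecreasing and gains are nonincreasing. Any set of machines can therefore be replaced by equally many initial machines at each workstation, without raising the price or lowering the gain. Thus **SA** asks for a set $X$ with total gain $w(X)\ge D$ and least total price $c(X)$.

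**Definition 1.** The *spread* of an instance is $\ln(\max e_p/\min e_p)$, taken over machines of positive price and gain. For a given bound $\Lambda\in[3,\infty]$ on the spread, put
$$\Phi(\eta)=\min\{1/\eta,\ \sqrt{\Lambda/\eta}\}.$$

Every function $g_j$ allowed above is the WIP reduction of some queue. Suppose $u_j$ machines are already installed, service takes one time unit, and a batch of $u_j+\xi$ products arrives every two time units, where $0\le\xi\le u_j$. The $i$th added machine reduces the mean number present by $\Pr(\xi\ge i)/2$. Up to the factor $v_j$, this is an arbitrary nonnegative nonincreasing sequence.

For $M/M/m$ workstations we use the following lemma.

**Lemma 1.** *Let the $u_j$, positive integers $a_j$ and an integer $D$ be given. There are $M/M/m$ workstations, values $v_j$, a target $W_T$ and an integer $m^0$ such that, for all integer $x$ with $0\le x_j\le u_j$,*
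$$\sum_j v_jL_j(m^0+x_j)\le W_T\iff\sum_j a_jx_j\ge D.$$

**Proof.** Give each workstation the integer offered load $\alpha$. Then $L_j(\alpha+k)=\alpha+\pi\alpha/k$, where the delay probability $\pi$ satisfies
$$\frac1\pi=1+\frac{k}{\alpha+k}\cdot\frac{(\alpha+k)!}{\alpha^{\alpha+k}}\sum_{i<\alpha+k}\frac{\alpha^i}{i!}.$$
For fixed $k$, Stirling's formula gives $1/\pi=1+O(\alpha^{-1/2})$. Put $m^0=\alpha+k$ and $v_j=a_jk^2/\alpha$. As $\alpha\to\infty$,
$$v_j\bigl(L_j(m^0)-L_j(m^0+x)\bigr)\to a_jx\,\frac{k}{k+x}.$$
Choose first $k$ and then $\alpha$ so large that the total reduction always differs from $\sum a_jx_j$ by less than $1/2$. Take $W_T=\sum v_jL_j(m^0)-D+1/2$. ∎

Given costs $f_j$, let $F_j$ vanish up to $m^0$, put $F_j(m^0+x)=f_j(x)$ for $x\le u_j$, and charge a fixed prohibitive price for each further machine. A lower bound for known linear gains $g_j(x)=a_jx$ then becomes a lower bound in the original model of Frenk et al., with all queueing parameters known.

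## 2. WORST-CASE SYSTEMS AND THEIR ANALYSIS

Our first two constructions hide a 0–1 matrix $(b_{jt})$ with $n$ rows and $N$ columns in the system. An evaluation reveals at most one entry, while a good allocation identifies a column of nearly largest sum. Write $S_t=\sum_jb_{jt}$, and call column $t$ *$d$-good* if $S_t>\max_sS_s-d$.

Part (b) below adapts the standard lower bound for selecting a best arm (cf. Mannor and Tsitsiklis 2004).

**Lemma 2.** *Let $n\ge100$ be divisible by 4, and let $N\ge2$.*

*(a) A deterministic algorithm that finds a $d$-good column for $d=n/2$ must read at least $nN/4$ entries.*

*(b) A randomized algorithm that finds a $d$-good column for $d=\lfloor\sqrt n/10\rfloor$, with probability at least $2/3$, must read more than $nN/100$ entries.*

**Proof.** (a) Run the algorithm on the zero matrix. If it reads fewer than $nN/4\le n(N-1)/2$ entries, some column other than its output has more than $n/2$ unread entries. Changing these to 1 makes the output wrong.

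(b) Under the distribution $P_0$, let the columns be independent and uniformly random with $n/2$ ones each. Under $P_t$, column $t$ instead has $n/2+d$ ones, so it is the only $d$-good column.

Fix the random choices of an algorithm that reads at most $nN/100$ entries, none of them twice. Let $E_t$ be the event that it outputs $t$ or reads more than $n/4$ entries of column $t$. On any input, at most $1+N/25$ of these events occur.

The event $E_t$ is determined by the other columns and the first $n/4$ answers from column $t$. These answers are draws without replacement. Under $P_0$, the conditional probability of a one at each such draw lies in $[1/3,2/3]$. Under $P_t$ it is larger by at most $4d/(3n)$. Each draw therefore contributes at most
$$\frac{(4d/(3n))^2}{2/9}=\frac{8d^2}{n^2}$$
to the relative entropy, for a total of at most $2d^2/n$. Pinsker's inequality gives $P_t(E_t)\le P_0(E_t)+d/\sqrt n$. For uniformly random $t$, the success probability is at most $1/N+1/25+1/10<2/3$. ∎

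**Theorem 1.** *Let $J\ge1/\varepsilon$ and $3\le\Lambda\le\infty$. On instances of spread at most $\Lambda$, ratio $1+\varepsilon$ requires*
$$\Omega\bigl(J\,\Phi(\varepsilon)\bigr)\quad\text{and}\quad\Omega\bigl(J+J\,\Phi(\varepsilon\sqrt J)\bigr)$$
*evaluations for deterministic and randomized algorithms, respectively. This holds even if the costs are linear and known and $U\le1/\varepsilon$.*

**Proof.** We first prove the bound $\Omega(J)$. Give each workstation one machine of price 1. One hidden machine has gain 2, the others have gain 1, and $D=2$. The algorithm must identify the hidden machine. With $q$ evaluations it succeeds with probability at most $(q+1)/J$. Since $\Phi(\varepsilon)\le J$, this settles the case $J<200$.

Now let $J\ge200$ and $n=4\lfloor J/8\rfloor$. Take $d$ from the relevant part of Lemma 2, and put
$$\eta=\varepsilon n/d. \tag{1}$$
In the deterministic case $\eta=2\varepsilon$. In the randomized case $\varepsilon\le\eta\le20\varepsilon\sqrt J$. It thus suffices to prove the bound $\Omega(n\Phi(\eta))$. Put $N=\lfloor\Phi(\eta)/36\rfloor$. We may assume $N\ge2$, since otherwise $\Omega(J)$ suffices. Note that $n+N\le J$ and $3N\le1/\varepsilon$. Define
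$$\theta=18\eta N\le\tfrac12,\qquad \gamma_t=\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^t .$$

For each row $j$ we create a workstation with $3N$ machines of price 1. They come in triples, and the gains in triple $t$ are
$$\gamma_t(1+\theta b_{jt}),\qquad\gamma_t,\qquad\gamma_t(1-\theta b_{jt}).$$
The gains are nonincreasing because $\gamma_t(1-\theta)=\gamma_{t+1}(1+\theta)$. Each triple has total gain $3\gamma_t$, so any value $g_j(x)$ depends on at most one matrix entry. Put
$$G=3n\sum_{t=1}^N\gamma_t,\qquad G_t=n\Bigl(3\sum_{s<t}\gamma_s+2\gamma_t\Bigr),\qquad D=2G,\qquad C=9nN.$$
For each column $t$ we create a workstation with one machine, of price $C-n(3t-1)$ and gain $D-G_t$. The remaining workstations have $u_j=0$.

A column machine has efficiency between $G/(9nN)$ and $G/(3nN)$. The latter is the average efficiency of the row machines. Hence the spread is at most
$$N\ln\frac{1+\theta}{1-\theta}+\ln3\le3\theta N+\ln 3=54\eta N^2+\ln3\le\frac\Lambda{24}+\ln3\le\Lambda.$$

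The row machines have total gain $G<D$, so a column machine must be bought. Suppose that only column machine $t$ is bought. The rows must then supply gain $G_t$, and it is cheapest to take their machines in order of gain. The first $3n(t-1)+n$ of them supply $G_t-(n-\theta S_t)\gamma_t$. Exactly $n-\lfloor\theta S_t\rfloor$ further machines are needed. The least total cost is therefore
$$C-\lfloor\theta S_t\rfloor. \tag{2}$$
In particular $\mathrm{OPT}\le C$. Two column machines cost more than $4C/3$, so an allocation with ratio $1+\varepsilon$ contains exactly one.

If its column is not $d$-good, then by (2) its cost exceeds OPT by more than
$$\theta d-1=2\varepsilon C-1\ge\varepsilon C.$$
Here $\varepsilon C\ge1$ because $n\ge J/4\ge1/(4\varepsilon)$. Thus the algorithm must find a $d$-good column, and Lemma 2 gives the bound $\Omega(nN)$. ∎

The matrix can also be hidden in the costs.

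**Theorem 2.** *Let $J\ge1/\varepsilon$. Even if all workstations are $M/M/m$ queues with known parameters, ratio $1+\varepsilon$ requires $\Omega(J/\sqrt\varepsilon)$ cost evaluations deterministically and $\Omega(J+J^{3/4}/\sqrt\varepsilon)$ with randomization. The same holds for known linear gains.*

**Proof.** By Lemma 1 it suffices to use linear gains with positive integer coefficients. The bound $\Omega(J)$ follows by hiding one machine of price 1 among machines of price 2, with unit gains and $D=1$.

As before, assume $J\ge200$ and take $n$, $d$ and $\eta$ as in (1). Put $N=\lfloor1/(2\sqrt\eta)\rfloor\le J/2$. We may again assume $N\ge2$. Let $C=3nN^2$ and $D=2nN$. Row workstation $j$ has
$$f_j(x)=x^2-b_{jx},\qquad g_j(x)=x\qquad(1\le x\le N).$$
Its $x$th machine has price in $[2x-2,2x]$, so $f_j$ is convex and nondecreasing. Column machine $t$ has price $C-nt^2$ and gain $D-nt$.

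At least one column machine is needed, and two cost at least $4C/3$. With column machine $t$ alone we need $nt$ row machines. A cheapest choice is the first $t$ of every row, giving total cost $C-S_t$. Since $\varepsilon C\le3d/4$, ratio $1+\varepsilon$ forces a $d$-good column. Lemma 2 gives the bound $\Omega(nN)=\Omega(J/\sqrt\eta)$. ∎

These constructions use one workstation for each competing alternative. For exact optimization we can create exponentially many alternatives. The tool is the classical expansion of a parabola into tent functions (cf. Hata and Yamaguti 1984):
$$\sum_{i=1}^k2^{i-1}\operatorname{dist}(t,2^i\mathbb Z)=t(2^k-t)\qquad(t=0,\dots,2^k). \tag{3}$$
To verify it, use induction on $k$, the case $k=1$ being immediate. Both sides are symmetric about $2^{k-1}$, and for $t\le2^{k-1}$ the left side equals $t(2^{k-1}-t)+2^{k-1}t$.

**Theorem 3.** *For $J\ge3$, finding an optimal allocation with probability at least $2/3$ requires at least $2^J/6-1$ evaluations. This holds on instances with known linear gains, only one unknown cost function, integer data of $O(J^3)$ bits each, and $\log U=O(J^2)$. Conversely, $O(2^JJ^2\log(U+1))$ evaluations suffice deterministically for every instance.*

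By Lemma 1, the lower bound also holds for known $M/M/m$ workstations.

**Proof.** Put $k=J-2$ and
$$Q=4^{k+1}\prod_{i=1}^k(2^i-1),\qquad p_i=2^iQ+1\quad(1\le i\le k).$$
For $i<l$, a common divisor of $p_i$ and $p_l$ divides $2^{l-i}p_i-p_l=2^{l-i}-1$. It therefore divides $Q$, and hence 1. So the $p_i$ are pairwise coprime. For $0\le t\le 2^k$ define
$$T(t)=\sum_{i=1}^k2^{i-1}\operatorname{dist}(Qt,p_i\mathbb Z).$$
The multiples of $p_i$ and of $2^iQ$ nearest to $Qt$ both have multipliers in $[0,2^{k-i}]$. The two distances thus differ by at most $2^{k-i}$. By (3),
$$|T(t)-Qt(2^k-t)|\le k2^{k-1}.$$
All second differences of $-T$ are therefore at least $2Q-k2^{k+1}\ge2$. It follows that $-T(t)-b_t$ is convex in $t$ for every 0–1 vector $b$.

Take $J$ integer variables $t,y_1,\dots,y_k,z$, with $0\le t\le2^k$, $|y_i|\le p_i$ and $|z|\le k(2^k+1)$. The linear form
$$\ell=p_1\cdots p_k\Bigl(z+\sum_{i=1}^k\frac{y_i+Qt}{p_i}\Bigr)$$
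has positive integer coefficients. Consider the problem
$$\text{minimize}\quad M\ell+\sum_{i=1}^k2^{i-1}|y_i|-T(t)-b_t\qquad\text{subject to}\quad\ell\ge0.$$
Choose the integer $M$ larger than the range of the remaining terms, uniformly in $b$. The objective is then separable, convex and increasing in each variable, and every optimum has $\ell=0$. Shifting the variables and the costs to start at zero gives an instance of **SA** of the stated size.

By coprimality, $z$ can be chosen to make $\ell=0$ exactly when $p_i$ divides $y_i+Qt$ for every $i$. For fixed $t$, the least value of $\sum2^{i-1}|y_i|$ is then $T(t)$, so the best objective value is $-b_t$.

Let $b$ have a single 1, placed uniformly in $\{1,\dots,2^k\}$. An optimal allocation locates it, and an evaluation reveals at most one entry of $b$. With $q$ evaluations the success probability is at most $(q+1)/2^k$. This proves the lower bound.

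The upper bound is the centerpoint method of Basu and Oertel (2017). They show that each finite nonempty $X\subset\mathbb Z^J$ has an integer point $\bar x$ in its convex hull such that every closed halfspace containing $\bar x$ contains at least $2^{-J}|X|$ points of $X$.

Start with $X$ equal to the set of all allocations. Using $2J$ evaluations, obtain the cost and gain at $\bar x$, a subgradient of the cost, and a supergradient of the gain. If $\bar x$ is feasible, record it and discard the halfspace on which the subgradient excludes a lower cost. Otherwise, discard the halfspace on which the supergradient excludes a higher gain. After $O(2^JJ\log(U+1))$ rounds $X$ is empty, and the best recorded allocation is optimal. ∎

## 3. ALGORITHMS AND THEIR ANALYSIS

We now show that Theorem 1 gives the right orders of magnitude. Following Ibarra and Kim, we treat cheap and expensive machines separately. We need a short list of expensive machines and an estimate of what the cheap machines can achieve. Operation counts refer to arithmetic on real numbers.

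By bisection at each workstation, we first buy all machines of price zero and delete those of gain zero. We may assume that the remaining demand, again denoted by $D$, is positive. The *greedy order* lists machines by nonincreasing efficiency. Ties in every order are broken by the index $(j,i)$.

We use the standard search in sorted lists (cf. Frederickson and Johnson). Suppose a test is monotone in the greedy order or in the price order. Take the median of the remaining interval at each workstation, and test the median of these medians, weighted by interval length. Locating it in every interval by bisection discards at least a quarter of the remaining machines. Thus $O(\log(JU+1))$ tests and $\tilde O(J)$ other operations find the first machine that passes and the last that fails. In particular, $\tilde O(J)$ evaluations and operations find a greedy prefix specified by its total price, its total gain, or an efficiency threshold.

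For a price $\tau$, let $V_\tau$ be the optimal value when only machines of price at most $\tau$ are allowed and fractions may be bought, with $V_\tau=\infty$ if this is infeasible. Put $Z=\min_\tau\max\{\tau,V_\tau\}$. Taking for $\tau$ the largest price in an optimal set gives $Z\le\mathrm{OPT}$. Rounding up the fractional greedy solution gives $\mathrm{OPT}\le2Z$. The monotone test $V_\tau\le\tau$ finds $Z$ in $\tilde O(J)$ operations. After scaling, we may therefore assume
$$1/2\le\mathrm{OPT}\le1$$
and delete all machines of price above 1.

Choose $\delta=\Theta(\varepsilon)$ with $\delta\le\varepsilon/30$ and $\delta^{-1/2}$ an integer. Call a machine *small*, *medium* or *large* according as its price lies in $(0,\delta]$, $(\delta,\sqrt\delta]$ or $(\sqrt\delta,1]$.

The next lemma combines the usual grouping by price with a greedy exchange (cf. Jin 2019). It avoids examining every workstation once per group.

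**Lemma 3.** *With $\tilde O(J+\delta^{-3/2})$ evaluations and operations, one can deterministically find a set $K$ of $\tilde O(\delta^{-3/2})$ medium and large machines with the following property. Some feasible set of price at most $\mathrm{OPT}+4\delta$ uses only small machines and machines of $K$.*

**Proof.** Let $A$ be the shortest greedy prefix of the medium machines with price above 1, or all medium machines if there is no such prefix. Then $|A|\le1/\delta+1$. Put $A$ into $K$. If any medium machines remain, let $e_0$ be the least efficiency in $A$, and define their reduced prices by
$$r_p=c_p-w_p/e_0\in[0,\sqrt\delta].$$

We divide the remaining medium and large machines into *cells*, each with a *quota*.

* A medium cell is specified by a price interval $(i\delta,(i+1)\delta]$ and an interval for $r_p$. The latter is $[0,\delta^2]$ or one of the successive intervals above $\delta^2$ with endpoint ratio $1+\sqrt\delta$. The quota is $\lceil1/(i\delta)\rceil$.
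* A large cell is one of the successive price intervals above $\sqrt\delta$ with endpoint ratio $1+\delta$. The quota is $\delta^{-1/2}$.

The quotas sum to $O(\delta^{-3/2}\log^2(1/\delta))$. A multiset of price at most 1 exceeds no quota. Order the cells by price interval and then by reduced price interval. Since $c_p$ and $r_p$ are nondecreasing along a workstation, its machines meet the cells in this order.

Initially all workstations are *active*. Process the cells in order. The *candidates* of a cell are its machines at active workstations. If its quota is $k$, put into $K$ the $k$ candidates of highest gain and the $k$ of lowest price, or all candidates if there are fewer than $k$. Deactivate every workstation that has an unselected candidate, and call its first unselected candidate its *stopper*.

Both selections are made by merging the sorted lists of the workstations. Every machine read in these merges is either the first remaining machine of a workstation or the successor of a machine in $K$. So at most $J+|K|$ machines are read. Keeping the active workstations in a priority queue, keyed by the cell of their next machine, gives the stated operation count.

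Take an optimal set, and replace each medium or large machine outside $K$ by a copy of the stopper of its workstation. The stopper has no higher price and no lower gain. We obtain a multiset $X$ with $w(X)\ge D$ and $c(X)\le\mathrm{OPT}$, in which only stoppers can be repeated.

Suppose the part $X'$ of $X$ in some cell has $h$ members. Let $H'$ be the $h$ candidates of highest gain and $B'$ the $h$ of lowest price. These sets exist, because either $X'$ consists of distinct candidates or the cell has more candidates than its quota. Both sets lie in $K$, so neither contains a stopper. It follows that
$$w(H')\ge w(X'),\qquad c(B')\le c(X'). \tag{4}$$
In every large cell, replace $X'$ by $H'$. This adds at most $\delta$ to the total price.

Let $Y$ be the part of $X$ in the medium cells. If it is nonempty, we distinguish two cases.

**Case a: $r(Y)>\sqrt\delta$.** We have $c(A\setminus X)>1-c(A\cap X)\ge c(Y)$, so $w(A\setminus X)\ge e_0c(Y)\ge w(Y)$. Replace $Y$ by machines from $A\setminus X$, stopping when their gain reaches $w(Y)$. Their price is at most $w(Y)/e_0+\sqrt\delta<c(Y)$.

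**Case b: $r(Y)\le\sqrt\delta$.** Let $B$ and $H$ be the unions of the sets $B'$ and $H'$ over all medium cells. Transform $B$ into $H$ by exchanging one machine at a time within a cell. Each exchange changes the price by at most $\delta$. Every set $R$ along the way has the same cell counts as $Y$, and $|Y|\le1/\delta$. Hence
$$r(R)\le(1+\sqrt\delta)\,r(Y)+|Y|\delta^2\le r(Y)+2\delta.$$
Replace $Y$ by the first such set with gain at least $w(Y)$, which exists by (4). If it is $B$, the price does not increase. Otherwise its predecessor $R$ has $w(R)<w(Y)$, so
$$c(R)=w(R)/e_0+r(R)\le c(Y)+2\delta.$$
The replacement therefore costs at most $c(Y)+3\delta$.

In both cases the resulting set has the required properties. ∎

Let $P$ be the shortest greedy prefix of the small machines with price at least 2, or all small machines if there is no such prefix. For $z\le w(P)$, let $V(z)$ be the least price of gaining $z$ from fractions of small machines. Thus $V(z)=0$ for $z\le0$.

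The next lemma draws on three known ideas: piecewise linear approximation of convex curves (Rote 1992), adaptive stratified sampling of monotone functions (Novak 1992), and weighted sampling of knapsack items (Ito, Kiyoshima and Yoshida 2012).

**Lemma 4.** *A function $\hat V$ with $\sup|\hat V-V|\le4\delta$ can be constructed deterministically with $\tilde O(J\Phi(\delta))$ evaluations and operations. It can be constructed with success probability at least $2/3$ using $\tilde O(J+J\Phi(\delta\sqrt J))$ evaluations and operations. Each value of $\hat V$ then takes $\tilde O(1)$ operations and no evaluations.*

**Proof.** Put $\eta=\delta$ in the deterministic case and $\eta=\delta\sqrt J$ in the randomized case. Let $N=\lceil\Phi(\eta)\rceil\le1/\delta$.

Cut $P$ after each machine at which the cumulative price first reaches a multiple of $1/N$. Each resulting block has price at most $1/N+\delta\le2/N$.

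If $N<1/\eta$, then $N^2\ge\Lambda/\eta$ and $\Lambda/N<1$. In this case, also cut at efficiency thresholds that decrease from the largest efficiency by successive factors $1+2\Lambda/N$. Since $1+2\Lambda/N\ge\exp(\Lambda/N)$, at most $N$ thresholds are needed. Altogether there are $O(N)$ blocks, found with $\tilde O(JN)$ operations.

Consider a block of price $\beta$ with extreme efficiencies $e^-\le e^+$. Put $\sigma=\min\{1,e^+/e^--1\}$. If $N\ge1/\eta$, then $\sigma\beta\le2/N$. Otherwise $\sigma\beta\le4\Lambda/N^2$. In both cases
$$\sigma\beta\le4\eta. \tag{5}$$

Let $\mu(e)$ be the total price of the machines in the block with efficiency at most $e$. Removing an amount $y\in[0,\beta]$ of price from the least efficient end loses gain
$$\psi(y)=\int_0^\infty(y-\mu(e))^+\,de.$$
Put $\chi(\omega)=\max\{y\in[0,\beta]:\psi(y)\le\omega\}$. Let $c'$ and $w'$ be the price and gain of the prefix ending with this block; both are known exactly. For $z$ in the range of the block,
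$$V(z)=c'-\chi(w'-z).$$

Now let $\hat\mu$ be the distribution function of any mass $\beta$ on $[e^-,e^+]$ with $\sup|\hat\mu-\mu|\le\zeta$. Define $\hat\psi$, $\hat\chi$ and $\hat V$ from it in the same way. We claim that
$$\hat\psi(y-\sigma\zeta)\le\psi(y)\qquad(\sigma\zeta\le y\le\beta).$$
If $\sigma=1$, compare the integrands. If $\sigma<1$, observe that $\hat\psi(y)\le\psi(y)+(e^+-e^-)\zeta$ and that $\hat\psi$ has slope at least $e^-$. This proves the claim. It also holds with $\psi$ and $\hat\psi$ interchanged, so on this block
$$|\hat V-V|\le\sigma\zeta. \tag{6}$$

In the deterministic case, put all the mass at $e^-$ and take $\zeta=\beta$. Then (5) and (6) give error at most $4\delta$.

In the randomized case, draw $s$ machines independently from each block, with probabilities proportional to price. After $O(J)$ preparation per block, each draw is a bisection on cumulative prices. Let $\hat\mu$ be $\beta$ times the empirical distribution function of the sampled efficiencies. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives
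$$\Pr\bigl(\sup|\hat\mu-\mu|>\beta/\sqrt J\bigr)\le2\exp(-2s/J).$$
With $s=O(J\log(N+1))$, the value $\zeta=\beta/\sqrt J$ is valid in all blocks simultaneously with probability at least $2/3$. By (5) and (6), the error is at most $4\eta/\sqrt J=4\delta$.

In both cases $\hat V$ is piecewise linear with $\tilde O(JN)$ pieces, and its values are found by bisection. ∎

### Algorithm SA($\varepsilon$)

*STEP 1.* Scale the instance and compute $K$, $P$ and $\hat V$.

*STEP 2.* Round the prices in $K$ up to multiples of $\delta^2$. By dynamic programming, find for each attainable rounded price at most 3 a subset of $K$ of largest gain.

*STEP 3.* Among these subsets $T$ with $D-w(T)\le w(P)$, choose one minimizing $c(T)+\hat V(D-w(T))$.

*STEP 4.* Add the shortest greedy prefix of $P$ that brings the gain to at least $D$. Return the corresponding allocation.

**Theorem 4.** *For every $J$, on instances of spread at most $\Lambda$, algorithm* **SA**($\varepsilon$) *has ratio $1+\varepsilon$ and uses*
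$$\tilde O\bigl(J\Phi(\varepsilon)+\varepsilon^{-3/2}\bigr)$$
*evaluations in its deterministic version. Its randomized version uses*
$$\tilde O\bigl(J+J\Phi(\varepsilon\sqrt J)+\varepsilon^{-3/2}\bigr)$$
*evaluations, always returns a feasible allocation, and attains the ratio with probability at least $2/3$. The number of operations is bounded by the same expressions plus $\tilde O(\varepsilon^{-7/2})$.*

**Proof.** Let $T^*$ be the part in $K$ of the feasible set given by Lemma 3. That set has price at most $\mathrm{OPT}+4\delta\le2$. Hence $|T^*|\le2/\delta$, $D-w(T^*)\le w(P)$, and
$$c(T^*)+V(D-w(T^*))\le\mathrm{OPT}+4\delta.$$
Step 2 produces a set with gain at least $w(T^*)$ and price at most $c(T^*)+2\delta$. This set is eligible in Step 3, whatever $\hat V$ is. Step 4 uses exact gains, so the output is always feasible.

If $\sup|\hat V-V|\le4\delta$, using $\hat V$ in place of $V$ loses at most $8\delta$. Buying the last small machine in full loses at most $\delta$. The output therefore costs at most $\mathrm{OPT}+15\delta\le(1+\varepsilon)\mathrm{OPT}$.

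The counts follow from Lemmas 3 and 4, together with the $O(|K|\delta^{-2})$ operations of Step 2. ∎

For $J\ge1/\varepsilon$, the term $\varepsilon^{-3/2}$ is absorbed in the deterministic bound for every $\Lambda$, and in the randomized bound for $\Lambda=\infty$. For $J\ge\varepsilon^{-4/3}$ it is absorbed in all cases. In these ranges Theorems 1 and 4 agree up to logarithmic factors, which proves Table I.

**Corollary 1.** *No deterministic approximation scheme for* **SA** *uses $\tilde O(J+\varepsilon^{-a})$ evaluations, for any constant $a$. A randomized scheme with this bound exists if and only if $a\ge2$. Both statements also hold for instances of spread at most 3.*

**Proof.** Since $\sqrt J/\varepsilon\le J+\varepsilon^{-2}$, Theorem 4 gives a randomized scheme with $a=2$. For the lower bounds we may assume $a\ge1$. Apply Theorem 1 with $\Lambda=3$ and $J=\lceil\varepsilon^{-a}\rceil$, and let $\varepsilon\to0$. A deterministic scheme needs $\Omega(\varepsilon^{-a-1/2})$ evaluations. If $a<2$, a randomized scheme needs $\Omega(\varepsilon^{-3a/4-1/2})$, and $3a/4+1/2>a$. ∎

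## 4. CONCLUSIONS AND SUGGESTIONS FOR FURTHER RESEARCH

The ratios 2 and 3/2 of Frenk et al. can be replaced by any fixed ratio above 1 with $\tilde O(J)$ operations. The limit to improvement lies in the dependence on the accuracy. For deterministic algorithms, the cost of accuracy multiplies the number of workstations. Randomization reduces this to an additive term, whose best exponent in the number of evaluations is 2. For exact optimization, separability and a single linear constraint leave the factor $2^J$ of general convex integer programming intact.

Several questions remain open. We have not determined the number of evaluations for $J<1/\varepsilon$, where the bounds must eventually give way to those of Theorem 3. For randomized algorithms and bounded spread, our bounds do not meet when $1/\varepsilon\le J<\varepsilon^{-4/3}$. Finally, the upper bounds are shown to be tight only as counts of evaluations, and we have not tried to minimize the additional $\tilde O(\varepsilon^{-7/2})$ operations.

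## REFERENCES

BASU, A. 2023. Complexity of Optimizing Over the Integers. *Math. Prog.* **200**, 739–780.

BASU, A., H. JIANG, P. KERGER AND M. MOLINARO. 2023. Information Complexity of Mixed-Integer Convex Optimization. arXiv:2308.11153.

BASU, A., AND T. OERTEL. 2017. Centerpoints: A Link Between Optimization and Convex Geometry. *SIAM J. Optim.* **27**, 866–889.

BOXMA, O. J., A. H. G. RINNOOY KAN AND M. VAN VLIET. 1990. Machine Allocation Problems in Manufacturing Networks. *Eur. J. Opnl. Res.* **45**, 47–54.

CHEN, L., J. LIAN, Y. MAO AND G. ZHANG. 2026. From Convolution to Knapsack Approximation. arXiv:2611.22809.

FREDERICKSON, G. N., AND D. B. JOHNSON. 1982. The Complexity of Selection and Ranking in $X+Y$ and Matrices With Sorted Columns. *J. Comput. Syst. Sci.* **24**, 197–208.

FRENK, H., M. LABBÉ, M. VAN VLIET AND S. ZHANG. 1994. Improved Algorithms for Machine Allocation in Manufacturing Systems. *Opns. Res.* **42**, 523–530.

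HALMAN, N., D. KLABJAN, C.-L. LI, J. ORLIN AND D. SIMCHI-LEVI. 2014. Fully Polynomial Time Approximation Schemes for Stochastic Dynamic Programs. *SIAM J. Discrete Math.* **28**, 1725–1796.

HATA, M., AND M. YAMAGUTI. 1984. The Takagi Function and Its Generalization. *Japan J. Appl. Math.* **1**, 183–199.

HOCHBAUM, D. S. 1995. A Nonlinear Knapsack Problem. *Opns. Res. Lett.* **17**, 103–110.

IBARRA, O. H., AND C. E. KIM. 1975. Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems. *J. ACM* **22**, 463–468.

ITO, H., S. KIYOSHIMA AND Y. YOSHIDA. 2012. Constant-Time Approximation Algorithms for the Knapsack Problem. In *Proceedings of TAMC 2012*.

JIN, C. 2019. An Improved FPTAS for 0-1 Knapsack. In *Proceedings of ICALP 2019*. arXiv:1904.09562.

LAWLER, E. L. 1979. Fast Approximation Algorithms for Knapsack Problems. *Math. Opns. Res.* **4**, 339–356.

MANNOR, S., AND J. N. TSITSIKLIS. 2004. The Sample Complexity of Exploration in the Multi-Armed Bandit Problem. *J. Mach. Learn. Res.* **5**, 623–648.

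MAO, X. 2024. $(1-\epsilon)$-Approximation of Knapsack in Nearly Quadratic Time. In *Proceedings of STOC 2024*. arXiv:2308.07004.

MASSART, P. 1990. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Ann. Probab.* **18**, 1269–1283.

NOVAK, E. 1992. Quadrature Formulas for Monotone Functions. *Proc. Amer. Math. Soc.* **115**, 59–68.

ROTE, G. 1992. The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions. *Computing* **48**, 337–361.
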